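\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\def\T{\mathbb{T}}\def\R{\mathbb{R}}\def\H{\mathbb{H}}\def\V{\mathbb{V}}\def\W{\mathbb{A}}
\def\A{\mathrm{A}}\def\C{\mathrm{C}}\def\N{\mathrm{N}}\def\S{\mathrm{S}}\def\D{\mathrm{D}}
\def\cN{\mathcal{N}}\def\cV{\mathcal{V}}\def\cB{\mathcal{B}}\def\cK{\mathcal{K}}\def\cP{\mathcal{P}}
\def\y{\boldsymbol{y}}\def\z{\boldsymbol{z}}\def\u{\boldsymbol{u}}\def\v{\boldsymbol{v}}\def\w{\boldsymbol{w}}
\def\ba{\boldsymbol{a}}\def\bb{\boldsymbol{b}}\def\e{\boldsymbol{e}}\def\bk{\boldsymbol{k}}\def\bl{\boldsymbol{l}}
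\def\f{\boldsymbol{f}}\def\q{\boldsymbol{q}}\def\F{\boldsymbol{F}}\def\G{\boldsymbol{G}}
\def\X{\boldsymbol{X}}\def\Y{\boldsymbol{Y}}\def\Z{\boldsymbol{Z}}\def\U{\mathbf{U}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Convex first integrals and flow invariance]{Continuous convex first integrals of the 3D periodic Euler equations depend only on energy and momentum, and applications to flow invariance problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which convex constraints are respected, without the help of a controller, by the convective Brinkman-Forchheimer (CBF) equations
\begin{equation*}
\frac{\partial \y}{\partial t}-\mu \Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\nabla p=\U,\quad \nabla\cdot\y=0,
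\end{equation*}
on the three-dimensional torus. Our main theorem concerns the Euler equations ($\mu=\alpha=\beta=0$, $\U=\mathbf{0}$): \emph{every convex first integral which is continuous on smooth divergence-free fields is a function of the energy and the momentum}. No locality, differentiability or symmetry is assumed. Consequently, a closed, convex, symmetric constraint set which absorbs the smooth fields can be enforced by controls vanishing with $\mu,\alpha,\beta$ only if it is a constraint on energy and momentum. For fixed coefficients, every lower semicontinuous seminorm which is finite on smooth fields and is not increased by the uncontrolled flow depends only on energy and momentum, provided $\beta=0$ or $1\leq r<2$. This includes the Navier-Stokes equations, and it fails for every $r\geq2$ when $\beta>0$. For seminorms homogeneous under dilations, it holds for all $r<3$, and for $r=3$ when $\beta\mu$ is below a threshold depending on the seminorm.
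\end{abstract}

\keywords{Euler equations, convective Brinkman-Forchheimer equations, first integrals, flow invariance, convex sets, monotone norms}
\subjclass[2020]{Primary 35Q31, 35Q35; Secondary 37K06, 76D05, 93C20}

\maketitle

\section{Introduction}\label{sec1}

\subsection{The model}
Let $\T^3=(\R/\mathbb{Z})^3$. We study the controlled convective Brinkman-Forchheimer (CBF) equations
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\frac{\partial \y}{\partial t}-\mu \Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\nabla p&=\U, &&\text{in }\T^3\times(0,T),\\
\nabla\cdot\y&=0,&&\text{in }\T^3\times(0,T),\\
\y(0)&=\y_0,&&\text{in }\T^3,
\end{aligned}\right.
\end{equation}
for a velocity $\y$, a pressure $p$ and a control $\U$. Here $\mu>0$, $\alpha,\beta\geq0$ and $r\geq1$. The case $\alpha=\beta=0$ gives the Navier-Stokes equations (NSE). When all three coefficients and the control vanish, we obtain the Euler equations
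\begin{equation}\label{euler}
\frac{\partial \y}{\partial t}+(\y\cdot\nabla)\y+\nabla p=\mathbf{0},\qquad\nabla\cdot\y=0.
\end{equation}

In the \emph{flow invariance problem}, one is given a closed convex set $\cK$ of velocity fields and looks for a feedback which keeps $\y(t)$ in $\cK$. For an energy ball centered at the origin, no feedback is needed. We ask for which other sets the feedback can vanish, or at least become small as the dissipation tends to zero.

When $\cK$ is the unit ball of a norm, this is a question about a priori estimates: \emph{is there any norm, apart from the energy norm, which 3D flows never increase?} In two dimensions, every Lebesgue norm of the vorticity has this property for NSE. In three dimensions, a given candidate can usually be ruled out by a computation. We rule out all of them at once.

\subsection{Literature survey}
Feedback laws which preserve convex sets for NSE were introduced by Barbu and Sritharan \cite{BS}; see also \cite{BP,Le}. Gautam, Kinra and Mohan \cite{GKM} developed the corresponding theory for periodic CBF equations perturbed by the subdifferential of a convex functional, and their paper is our starting point. Their 3D solutions are global for $r>3$, and for $r=3$ with $2\beta\mu\geq1$. They also compute the feedback which preserves an enstrophy ball. In this range the damping controls the growth of the enstrophy (cf. \cite{HR}). For NSE, the lack of any known coercive monotone quantity beyond the energy is one of the basic obstacles to a regularity theory, as Tao explains in \cite{Ta}.

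The known classifications of first integrals of \eqref{euler} assume a special structure. Serre \cite{Se} showed that momentum, energy and helicity generate the conserved integrals whose densities depend on the velocity and its first derivatives. For recent work on local conservation laws, see \cite{Sv}. Enciso, Peralta-Salas and Torres de Lizaur \cite{EPT} proved that a regular integral functional of the vorticity which is invariant under \emph{all} volume-preserving diffeomorphisms is a function of the helicity. Some restriction is unavoidable, because Khesin, Kuksin and Peralta-Salas \cite{KKP} constructed further conserved quantities of smooth flows from the invariant tori of the vorticity.

Shnirelman \cite{Sh} studied the transfer of one flow into another, of equal energy and momentum, by forces which are small in the energy norm. The idea that control by small forces excludes additional integrals goes back to him. Forces that are small in energy, however, say nothing about a functional which is continuous only in a strong norm. We refer to \cite{KMS} for related open problems. We know of no earlier classification of the convex first integrals of \eqref{euler}, or of the monotone norms of 3D NSE.

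\subsection{Difficulties, approaches and novelties}
The problem reduces to a seminorm $\N$ conserved by \eqref{euler}. It may be nonlocal and nonsmooth, and it may involve any finite number of derivatives. An approximate solution gives information only if its error is small \emph{as measured by $\N$ itself}. The proof therefore has three parts.

First, we show that $\N$ stays bounded on waves of fixed amplitude and arbitrarily high frequency. For plane waves, this follows from the shear flows of DiPerna and Majda \cite{DM} (see also \cite{BT}). For curved waves, we prove that the bound at frequency $\Lambda$ is controlled by the \emph{square root} of the bound at frequency $4\Lambda$. This is incompatible with polynomial growth unless the bound is uniform.

Second, we add a wave of finite amplitude to a given flow and pass to the high frequency limit in $\N$. We use the amplitude equation of geometric optics \cite{FV,LH} (see \cite{Ch} for large amplitudes). As in convex integration \cite{DS}, the wave acts on the flow through its Reynolds stress. Convexity allows us to prove that the limit depends neither on the wave vector nor on the direction of polarization. Comparing different polarizations, we find that \emph{a local stress which dissipates energy at every point cannot increase $\N$}.

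Third, it follows that the strain of any subgradient of $\N$ at $\u$ is a scalar multiple of the strain of $\u$. The compatibility conditions for strains force this multiple to be constant, which identifies $\N$.

\subsection{Outline of the paper}
Section \ref{sec2} contains the notation and the main results. Section \ref{sec3} studies a conserved seminorm on oscillatory fields. Theorem \ref{main} is proved in Section \ref{sec4}. The applications to flow invariance and to monotone norms are proved in Section \ref{sec5}.

\section{Functional Settings and Preliminaries}\label{sec2}

\subsection{Function spaces}
Let $\cV$ be the Fr\'echet space of smooth divergence-free fields on $\T^3$, with the $\C^\infty$ topology. Its closures in $\mathrm{L}^2$ and $\mathrm{H}^1$ are $\H$ and $\V$. The momentum of $\y$ is $\overline{\y}=\int_{\T^3}\y\d x$, and $\cV_0=\{\y\in\cV:\overline{\y}=\mathbf{0}\}$. A functional is \emph{of energy type} if its value at $\y$ depends only on $\overline{\y}$ and $\|\y\|_{\H}$. A set is of energy type if its indicator function is.

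We write $\S(\u)=\frac12(\nabla\u+\nabla\u^{\top})$ for the strain and $\tau_h$ for translation by $h$. The letter $\Omega$ denotes an open ball of radius $1/4$ in $\T^3$, identified with a ball in $\R^3$. The Wiener norm is $\|\F\|_{\W}=\sum_{\xi\in\mathbb{Z}^3}|\widehat{\F}(\xi)|$. The decay of Fourier coefficients gives
\begin{equation}\label{wiener}
\|\F\|_{\W}\leq C\|\F\|_{\mathrm{H}^2},\qquad
\|\ba e^{i\eta\cdot x}\|_{\W}\leq C\|\ba\|_{\C^4},\qquad
\|\G(x,nx)\|_{\W}\leq C\|\G\|_{\C^4},
\end{equation}
uniformly in $\eta\in\R^3$ and $n\in\mathbb{N}$. Here $\ba$ is supported in $\Omega$, and $\G$ is defined on $\T^3\times\T^3$.

\subsection{Operators and solutions}
Let $\cP$ be the Leray projection, and set
$$\A\y=-\Delta\y,\qquad \cB(\y)=\cP[(\y\cdot\nabla)\y],\qquad \mathcal{C}(\y)=\cP(|\y|^{r-1}\y).$$
The operators $\A$ and $\mathcal{C}$ are monotone. Every datum in $\cV$ generates a smooth solution of \eqref{euler} on an open time interval around $0$ (\cite{EM}). If $\y(t)$ is a solution, so is $a\y(at)$ for every $a\in\R$. A \emph{first integral} is a functional on $\cV$ (or on $\cV_0$) which is constant along all smooth solutions of \eqref{euler} in that space.

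For $\U\in\mathrm{L}^1(0,T;\H)$, a \emph{Leray-Hopf solution} of \eqref{cbf} is a distributional solution $\y\in\C_w([0,T];\H)\cap\mathrm{L}^2(0,T;\V)$ such that, for all $t\in[0,T]$,
\begin{equation}\label{energy}
\frac12\|\y(t)\|_{\H}^2+\int_0^t\Big(\mu\|\nabla\y\|_{\mathrm{L}^2}^2+\alpha\|\y\|_{\H}^2+\beta\|\y\|_{\mathrm{L}^{r+1}}^{r+1}\Big)\d s\leq\frac12\|\y_0\|_{\H}^2+\int_0^t(\U,\y)\d s.
\end{equation}
We use their existence only for $\U=\mathbf{0}$, where it is classical (cf. \cite{AO,HR}).

\subsection{Convex functionals}
For a finite convex functional $\varphi$, the one-sided directional derivative $\varphi'(\y;\z)$ exists and is sublinear in $\z$. We call $\z$ \emph{neutral} at $\y$ if $\varphi'(\y;\pm\z)=0$. By sublinearity, the neutral directions form a linear space. A \emph{subgradient} of a seminorm $\N$ at $\u$ is a linear functional $\v$ such that $|\langle\v,\cdot\rangle|\leq\N$ and $\langle\v,\u\rangle=\N(\u)$. It exists by the Hahn-Banach theorem.

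\subsection{Oscillatory fields}
We need the following standard computation.

\begin{lemma}\label{wkb}
Let $\u(t)$ be smooth and divergence free, and let $\D_t=\partial_t+\u\cdot\nabla$. Suppose that $\D_t\psi=0$, that $\bk=\nabla\psi$ does not vanish, and that
\begin{equation}\label{amp}
\D_t\ba+(\ba\cdot\nabla)\u=2\,\frac{\bk\cdot(\ba\cdot\nabla)\u}{|\bk|^2}\,\bk,
\end{equation}
with $\ba\cdot\bk=0$ at one time. For $\lambda\geq1$ and $c\in\R$, put $\vartheta=\lambda\psi+c$ and
\begin{equation}\label{wave}
\w=\frac1\lambda\curl\Big(\frac{\ba\times\bk}{|\bk|^2}\sin\vartheta\Big),\qquad \ba'=\curl\frac{\ba\times\bk}{|\bk|^2}.
\end{equation}
Then $\w=\ba\cos\vartheta+\lambda^{-1}\ba'\sin\vartheta$, and $\y=\u+\w$ satisfies, up to a gradient,
\begin{equation}\label{res}
\partial_t\y+(\y\cdot\nabla)\y=\D_t\u+\tfrac12\dv(\ba\otimes\ba)+\tfrac12\big[(\ba\cdot\nabla)\ba-\ba\dv\ba\big]\cos2\vartheta+\frac{\boldsymbol{R}_1+\boldsymbol{R}_2}{\lambda}.
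\end{equation}
Here $\boldsymbol{R}_j$ is homogeneous of degree $j$ in $\ba$. It is a trigonometric polynomial in $\vartheta$ of degree at most $j$, whose coefficients are smooth and bounded independently of $\lambda$ and $c$.
\end{lemma}

\begin{proof}
Since $\ba\cdot\D_t\bk=-\bk\cdot(\ba\cdot\nabla)\u$, equation \eqref{amp} gives $\D_t(\ba\cdot\bk)=0$. Thus $\ba\cdot\bk=0$ at all times. This yields the expansion of $\w$, and also $\ba'\cdot\bk=-\dv\ba$. Up to terms of order $\lambda^{-1}$, the left side of \eqref{res} is therefore
$$\D_t\u+\big[\D_t\ba+(\ba\cdot\nabla)\u\big]\cos\vartheta+(\ba\cdot\nabla)\ba\cos^2\vartheta+\ba\dv\ba\,\sin^2\vartheta.$$
The bracket is a scalar multiple $b\bk$ of $\bk$, and
\begin{equation}\label{grad}
b\bk\cos\vartheta=\nabla(\lambda^{-1}b\sin\vartheta)-\lambda^{-1}\nabla b\,\sin\vartheta.
\end{equation}
This proves \eqref{res}.
\end{proof}

\subsection{Main results}

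\begin{theorem}\label{main}
Let $\varphi$ be a real-valued continuous convex functional on $\cV$ or on $\cV_0$. If $\varphi$ is a first integral of the Euler equations on $\T^3$, then $\varphi$ is of energy type.
\end{theorem}

For the flow invariance problem we make the following assumption.

\begin{hypothesis}\label{hyp}
The set $\cK\subset\H$ satisfies:
\begin{enumerate}
\item[(H.1)] $\cK$ is closed and convex;
\item[(H.2)] $\cK=-\cK$;
\item[(H.3)] every $\y\in\cV$ has a positive multiple in $\cK$.
\end{enumerate}
\end{hypothesis}

\begin{example}
Hypothesis \ref{hyp} holds for a positive upper bound on the enstrophy, on the dissipation in a subdomain, on the pointwise speed or vorticity, or on a Sobolev or Besov norm. It also holds for finite intersections of such sets. The resolvent condition $(\mathrm{I}+\lambda\A)^{-1}\cK\subset\cK$ of \cite{BS,GKM} is not required.
\end{example}

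\begin{theorem}\label{inv}
Let $r\geq1$, and let $\cK$ satisfy Hypothesis \ref{hyp}. If $\cK$ is not of energy type, then there exist $\y_0\in\cK\cap\cV$ and $T,\delta>0$ with the following property. Whenever
$$\mu+\alpha+\beta+\|\U\|_{\mathrm{L}^1(0,T;\H)}\leq\delta,$$
every Leray-Hopf solution of \eqref{cbf} satisfies $\dist_{\H}(\y(T),\cK)\geq\delta$.
\end{theorem}

Thus any control which enforces such a constraint has a cost bounded away from zero as the dissipation vanishes. This applies in particular to the normal cone feedback of \cite{BS,GKM}.

Now fix the coefficients. We call a seminorm $\N:\H\to[0,\infty]$ \emph{monotone} if $\N(\y(t))\leq\N(\y_0)$ for all $t$ and all Leray-Hopf solutions of \eqref{cbf} with $\U=\mathbf{0}$ and $\y_0\in\cV$. We call it \emph{dilation homogeneous} if there is $s\in\R$ such that $\N(\y(n\,\cdot))=n^s\N(\y)$ for all $\y\in\H$ and $n\in\mathbb{N}$.

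\begin{theorem}\label{mon}
Let $\mu>0$ and $\alpha,\beta\geq0$. Let $\N:\H\to[0,\infty]$ be a lower semicontinuous seminorm which is finite on $\cV$ and is not of energy type.
\begin{enumerate}
\item[(i)] If $\beta=0$ or $1\leq r<2$, then $\N$ is not monotone.
\item[(ii)] Suppose that $\N$ is dilation homogeneous. Then $\N$ is not monotone if $1\leq r<3$. There is $c_{\N}>0$ such that it is not monotone if $r=3$ and $\beta\mu<c_{\N}$.
\end{enumerate}
On the other hand, if $\beta>0$ and $r\geq2$, there exists a monotone norm, equivalent to $\|\cdot\|_{\H}$, which is not of energy type.
\end{theorem}

For NSE, it is enough to look at smooth solutions for short times.

\begin{corollary}\label{nse}
Fix $\mu>0$, and let $\N$ be a continuous seminorm on $\cV_0$. Suppose that every smooth mean-zero solution of the unforced NSE on $\T^3$ satisfies $\N(\y(t))\leq\N(\y(0))$ for small $t>0$. Then $\N$ is a constant multiple of $\|\cdot\|_{\H}$.
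\end{corollary}

\begin{remark}
1.) The helicity shows that convexity cannot be removed from Theorem \ref{main}. The enstrophy shows that the theorem is false in two dimensions.

2.) Condition (H.3) cannot be removed, as the subspace of fields independent of $x_3$ shows. Condition (H.2) serves to pass from forward to backward invariance under \eqref{euler}. We do not know whether it can be removed.

3.) For $r=3$ and $2\beta\mu\geq1$, the dilation homogeneous seminorm $\|\nabla\y\|_{\mathrm{L}^2}$ is nonincreasing (cf. \cite{HR,GKM}). Hence a smallness condition is needed in Theorem \ref{mon} (ii).

4.) The results do not exclude invariant convex sets which depend on the viscosity, such as small enstrophy balls. They make no assertion about regularity or blow-up.
\end{remark}

\section{Abstract results}\label{sec3}

From here to the end of Subsection \ref{subgr}, we assume that
\begin{equation}\label{standing}
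\text{$\N$ is a continuous, translation invariant seminorm on $\cV_0$ and a first integral.}
\end{equation}
We extend $\N$ to all smooth real fields by $\N(\F)=\N(\cP\F-\overline{\F})$, so that it vanishes on gradients and constants. For complex fields, we set $\N(\F)=\max_{c\in\R}\N(\mathrm{Re}(e^{ic}\F))$.

\begin{lemma}\label{forced}
If $\y:[t_0,t_1]\to\cV_0$ is smooth, then
$$|\N(\y(t_1))-\N(\y(t_0))|\leq\int_{t_0}^{t_1}\N\big(\partial_t\y+(\y\cdot\nabla)\y\big)\d t.$$
\end{lemma}

\begin{proof}
Differentiating $\N$ along the Euler solution issued from $\y(t)$ gives $\N'(\y;-\cB(\y))=0$. Let $\f=\partial_t\y+\cB(\y)$. The Lipschitz function $t\mapsto\N(\y(t))$ has right derivative $\N'(\y;\f-\cB(\y))$. This differs from $\N'(\y;-\cB(\y))$ by at most $\N(\f)$.
\end{proof}

\begin{proposition}\label{plane}
There is a constant $C$ such that $\N(\F)\leq C\|\F\|_{\W}$ for all smooth $\F$.
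\end{proposition}

\begin{proof}
We must bound $\N(\bb e^{2\pi i\xi\cdot x})$ by $C|\bb|$, uniformly in $\xi\neq0$. The part of $\bb$ parallel to $\xi$ gives a gradient. The remaining part is a combination of the vectors $|\xi|^{-1}\xi\times\e_j$, with coefficients bounded by $|\bb|$, where $(\e_j)$ is the canonical basis. So we may assume that $\xi$ and $\e_j$ are linearly independent, and that $\bb$ is a real unit vector orthogonal to both.

Put $\eta=\xi-\e_j$. Choose $\q$ in the span of $\eta$ and $\e_j$ with $\q\cdot\eta=0$ and $2\pi\q\cdot\e_j=-1$. Then
$$\y(t,x)=\varepsilon\q\sin(2\pi\eta\cdot x)+\bb\cos\big(2\pi x_j+\varepsilon t\sin(2\pi\eta\cdot x)\big)$$
is a solution of \eqref{euler} in $\cV_0$ with zero pressure. Compare the times $0$ and $1/\varepsilon$, and let $\varepsilon\to0$. We obtain
$$\N\big(\bb\cos(2\pi x_j+\sin(2\pi\eta\cdot x))\big)=\N(\bb\cos2\pi x_j)\leq C.$$
The Fourier coefficient at $\xi$ of the field on the left is $\frac12J_1(1)\bb$, where $J_1$ is the Bessel function and $J_1(1)\neq0$. Finally, translation invariance and convexity give $\N(\widehat{\F}(\xi)e^{2\pi i\xi\cdot x})\leq\N(\F)$ for every $\F$.
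\end{proof}

A \emph{pair of phases} is a smooth map $\psi=(\psi_1,\psi_2)$ from an open subset of $\Omega$ to $\R^2$ whose two gradients are everywhere linearly independent. A \emph{profile} is a smooth vector field $\F(x,\theta)$ which is $2\pi$-periodic in $\theta=(\theta_1,\theta_2)$ and compactly supported in $x$ in the domain of $\psi$.

\begin{proposition}\label{curved}
Let $\psi$ be a pair of phases, and let $E$ be a compact subset of its domain. For all profiles supported in $x\in E$, all $\lambda\geq1$ and all $c\in\R^2$,
\begin{equation}\label{cb}
\N\big(\F(\cdot,\lambda\psi+c)\big)\leq C\|\F\|_{\C^8}.
\end{equation}
The same constant serves for all pairs in a $\C^\infty$ neighborhood of $\psi$.
\end{proposition}

\begin{proof}
\textbf{Step I:} \textsl{Waves deformed by a flow.}
Let $\u:[0,1]\to\cV_0$ be smooth, let $\Phi_t$ be its flow, and let $\Psi_t=\Phi_t^{-1}$. We claim that
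\begin{equation}\label{deformed}
\N(\F\circ\Psi_1)\leq C\|\F\|_{\W}
\end{equation}
for all smooth $\F$ on $\T^3$. In this step, constants depend only on $\N$ and on bounds for finitely many derivatives of $\u$.

Write $E_\xi=e^{2\pi i\xi\cdot\Psi_t}$. For $\Lambda\geq1$, set
$$M(\Lambda)=1+\sup\big\{\N(\bb E_\xi):\ \bb\in\R^3,\ |\bb|\leq1,\ \xi\in\mathbb{Z}^3,\ |\xi|\leq\Lambda,\ t\in[0,1]\big\}.$$
Proposition \ref{plane} and \eqref{wiener} give
\begin{equation}\label{poly}
M(\Lambda)\leq C\Lambda^2.
\end{equation}
A smooth field $\ba$ can be expanded as $\sum_\eta\ba_\eta E_\eta$, with $|\ba_\eta|\leq C\|\ba\|_{\C^6}(1+|\eta|)^{-6}$. Using \eqref{poly} for the terms with $|\eta|>|\xi|$, we find
\begin{equation}\label{mult}
\N(\ba E_\xi)\leq C\|\ba\|_{\C^6}M(2|\xi|),\qquad\xi\neq0.
\end{equation}

Fix $\xi\neq0$, $t_1\in[0,1]$ and $|\bb|\leq1$, and put $M=M(4|\xi|)$. We apply Lemma \ref{wkb} with $\lambda=2\pi|\xi|$ and $\vartheta=2\pi\xi\cdot\Psi_t+c$, which is well defined modulo $2\pi$. Let $\ba(t_1)$ be the projection of $\bb$ onto $\bk^\perp$. Equation \eqref{amp} is a linear ordinary differential equation along trajectories. Hence $\ba$ and its derivatives are bounded on $[0,t_1]$, uniformly in $\xi$, $t_1$ and $\bb$.

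Let $\w$ be given by \eqref{wave}. Since $\Psi_0$ is the identity, Proposition \ref{plane} gives $\N(\w(0))\leq C$. For $\delta>0$, apply Lemma \ref{forced} to $\u+\delta\w$. By \eqref{res} and \eqref{mult},
$$\delta\,\N(\w(t_1))\leq C\big(1+\delta+\delta|\xi|^{-1}M+\delta^2M\big).$$
By \eqref{grad} and \eqref{mult}, we also have $\N(\bb\cos\vartheta-\w)\leq C|\xi|^{-1}M$ at time $t_1$. Now $|\xi|^{-1}M\leq CM^{1/2}$ by \eqref{poly}. Taking $\delta=M^{-1/2}$ and then the supremum over $c$, $\bb$, $\xi$ and $t_1$, we arrive at
$$M(\Lambda)\leq C_0M(4\Lambda)^{1/2},\qquad C_0\geq1.$$
After $n$ iterations, \eqref{poly} gives $M(\Lambda)\leq C_0^2(C16^n\Lambda^2)^{2^{-n}}$. Letting $n\to\infty$, we get $M(\Lambda)\leq C_0^2$, which proves \eqref{deformed}.

\vskip 2mm\noindent
\textbf{Step II:} \textsl{General phases.}
Expand the profile in a Fourier series in $\theta$, and use a partition of unity in $x$. It then suffices to prove
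\begin{equation}\label{local}
\N(\ba e^{i\eta\cdot\psi})\leq C\|\ba\|_{\C^4},\qquad\eta\in\R^2,
\end{equation}
for $\ba$ supported near a given point, which we take as the origin.

Solve $(\nabla\psi_1\times\nabla\psi_2)\cdot\nabla\psi_3=1$ near $0$ by characteristics. Then $(\psi_1,\psi_2,\psi_3)=L\circ\Phi^{-1}$, where $L$ is affine and $\Phi$ is a local volume-preserving diffeomorphism with $\Phi(0)=0$ and $\D\Phi(0)=\mathrm{I}$. The maps $\Phi(tx)/t$, $0\leq t\leq1$, form a smooth volume-preserving isotopy from the identity to $\Phi$ near $0$. Its velocity is a curl on a small ball. Cutting off the vector potential, we obtain $\u:[0,1]\to\cV_0$ whose time-one map equals $\Phi$ near $0$.

Thus $\ba e^{i\eta\cdot\psi}$ is the composition with $\Psi_1$ of a plane wave of amplitude $\ba\circ\Phi$. Hence \eqref{local} follows from \eqref{deformed} and \eqref{wiener}. Under a small perturbation of $\psi$, the same balls and cutoffs can be used, and the finitely many derivatives of $\u$ needed in Step I remain bounded. This proves the last assertion.
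\end{proof}

For $\u\in\cV_0$ and a profile $\F$, we can now define
$$\cN_\psi(\u,\F)=\limsup_{\lambda\to\infty}\ \sup_{c\in\R^2}\N\big(\u+\F(\cdot,\lambda\psi+c)\big).$$
This is a seminorm in $(\u,\F)$. By \eqref{cb}, it is continuous on profiles supported in a fixed compact set. It is invariant under translations of $\F$ in $\theta$, so averaging such translations does not increase it. For an amplitude $\ba(x)$, we write
$$\cN_{\psi_j}(\u,\ba)=\cN_\psi(\u,\ba\cos\theta_j),$$
which involves only the phase $\psi_j$.

\begin{proposition}\label{exchange}
Let $\psi$ be a pair of phases. Let $\ba$ be a smooth, compactly supported amplitude with $\ba\cdot\nabla\psi_1=\ba\cdot\nabla\psi_2=0$. Then, for every $\u\in\cV_0$,
\begin{enumerate}
\item[(i)] $\cN_{\psi_1}(\u,\ba)=\cN_{\psi_2}(\u,\ba)$;
\item[(ii)] $\cN_{\psi_1}(\u,\chi\ba)\leq\cN_{\psi_1}(\u,\ba)$ for every smooth $\chi$ with $0\leq\chi\leq1$ near $\supp\ba$.
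\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step I:} \textsl{Stirring the fast variable.}
Let $h(x,\theta)$ be smooth and periodic in $\theta$. Let $g(\sigma,x,\theta)$ solve
$$\partial_\sigma g+\nabla_\theta^\perp h\cdot\nabla_\theta g=0,\qquad g(0)=\cos\theta_1.$$
We claim that
\begin{equation}\label{stir}
\cN_\psi(\u,\ba g(1))=\cN_{\psi_1}(\u,\ba).
\end{equation}

Consider first any smooth family of profiles $\F(s)$, $0\leq s\leq s_1$, with zero mean in $\theta$ and $\dv_\theta(\D\psi\,\F)=0$. Its Fourier coefficients $\F_n$ are orthogonal to $\bk_n=n_1\nabla\psi_1+n_2\nabla\psi_2$. Define
$$\G=\sum_{n\neq0}\frac{i\bk_n\times\F_n}{|\bk_n|^2}e^{in\cdot\theta},\qquad
\y(t)=\u+\lambda^{-1}\curl\big[\G(\lambda t,\cdot,\lambda\psi+c)\big].$$
Then $\y(t)\in\cV_0$, $\y=\u+\F+O(\lambda^{-1})$, and
$$\partial_t\y+(\y\cdot\nabla)\y=\lambda\mathcal{R}+O(1),\qquad
\mathcal{R}=\partial_s\F+\big(\D\psi(\u+\F)\cdot\nabla_\theta\big)\F.$$
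Here all profiles are evaluated at $(\lambda t,x,\lambda\psi+c)$. The remainders are measured by $\N$, using \eqref{cb}. Lemma \ref{forced} on $[0,s_1/\lambda]$ gives
\begin{equation}\label{cell}
|\cN_\psi(\u,\F(s_1))-\cN_\psi(\u,\F(0))|\leq s_1\limsup_{\lambda\to\infty}\ \sup_{s,c}\N\big(\mathcal{R}(s,\cdot,\lambda\psi+c)\big).
\end{equation}

Take a cutoff $\zeta$ equal to $1$ on $\supp\ba$, and put $\Z=\zeta\,\D\psi^{\top}(\D\psi\,\D\psi^{\top})^{-1}\nabla_\theta^\perp h$. For $\varepsilon>0$, choose $s_1=1/\varepsilon$ and
$$\F(s,x,\theta)=\big[\ba g(\varepsilon s)+\varepsilon\Z\big](x,\theta-s\,\D\psi\,\u).$$
Since $\D\psi\,\ba=0$ and $\D\psi\,\Z=\zeta\nabla_\theta^\perp h$, this family is admissible, and
$$\mathcal{R}=\varepsilon^2\big[\zeta(\nabla_\theta^\perp h\cdot\nabla_\theta)\Z\big](x,\theta-s\,\D\psi\,\u).$$
The shift in $\theta$ amounts to replacing $\psi$ by $\psi-\lambda^{-1}s\,\D\psi\,\u$. For fixed $\varepsilon$, this pair tends to $\psi$ in $\C^\infty$ as $\lambda\to\infty$, uniformly in $s\leq s_1$. By the last assertion of Proposition \ref{curved}, the right side of \eqref{cell} is at most $C\varepsilon$, with $C$ independent of $\varepsilon$. For the same reason, deleting the term $\varepsilon\Z$ at both ends costs at most $C\varepsilon$.

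To remove the final shift, apply \eqref{cell} to $\ba g(1,x,\theta-s\,\D\psi\,\u)$, for which $\mathcal{R}=0$. The two sides of \eqref{stir} thus differ by at most $C\varepsilon$, and the claim follows.

\vskip 2mm\noindent
\textbf{Step II:} \textsl{Proof of (i).}
For a large even integer $p$, let $\varrho=(\theta_1^p+\theta_2^p)^{1/p}$ on $(-\pi,\pi)^2$. Let $h$ be a smooth function of $\varrho$ which is constant near $0$, constant for $\varrho\geq\pi-1/p$, and equal to $\varrho^2$ on the annulus $2/p\leq\varrho\leq\pi-2/p$.

By homogeneity, all orbits of $\nabla^\perp h$ in this annulus have the same period. By symmetry, the flow over a quarter of that period is a rotation by a right angle. After multiplying $h$ by a constant, we therefore have $g(1)=\cos\theta_2$ on the annulus. Since $|g|\leq1$, it follows that $g(1)\to\cos\theta_2$ in $\mathrm{L}^2$ as $p\to\infty$.

Let $\kappa$ be a smooth probability density in $\theta$. By \eqref{stir},
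$$\cN_\psi(\u,\ba\,(\kappa*g(1)))\leq\cN_{\psi_1}(\u,\ba).$$
Let $p\to\infty$, and then let $\kappa$ tend to the Dirac mass. In both limits the profiles converge in $\C^\infty$, so $\cN_{\psi_2}(\u,\ba)\leq\cN_{\psi_1}(\u,\ba)$. Exchanging the two phases gives equality.

\vskip 2mm\noindent
\textbf{Step III:} \textsl{Proof of (ii).}
Take $h=b(x)\cos\theta_2$. The mean of $g(1)$ over $\theta_2$ is then $J_0(b)\cos\theta_1$. Thus \eqref{stir} gives (ii) for $\chi=J_0(b)$. The Bessel function $J_0$ has a smooth inverse branch on $[0,1)$, so this covers all $\chi$ with $0\leq\chi<1$. The general case follows by continuity.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec4}

For a unit vector $\e$ and $\rho\in\C_c^\infty(\Omega)$, set
$$\cN^{\e}(\u,\rho)=\cN_{\bk\cdot x}(\u,\rho\e),$$
where $\bk$ is a unit vector orthogonal to $\e$. By Proposition \ref{exchange} (i), the choice of $\bk$ is irrelevant. The functional $\cN^{\e}$ is a seminorm in $(\u,\rho)$, and $\cN^{\e}(\u,0)=\N(\u)$.

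\subsection{Interaction of a wave with the flow}

\begin{proposition}\label{inter}
Let $\u\in\cV_0$, $\rho\in\C_c^\infty(\Omega)$ and $|\e|=1$.
\begin{enumerate}
\item[(i)] The direction $(\X,\sigma)$ is neutral for $\cN^{\e}$ at $(\u,\rho)$, where
\begin{equation}\label{neutral}
\X=-\cB(\u)-\tfrac12\cP\dv(\rho^2\e\otimes\e),\qquad\sigma=-\u\cdot\nabla\rho-\rho\,\e\cdot\S(\u)\e.
\end{equation}
\item[(ii)] Let $\bl$ be a unit vector such that $(\bb\cdot\nabla)\u=\bl\times\bb$ on $\supp\rho$, for all $\bb\in\R^3$. Then $\cN^{\e}(\u,\rho)$ takes the same value for all unit vectors $\e$ orthogonal to $\bl$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step I:} \textsl{A short evolution.}
Complete $\e$ to an orthonormal basis $(\e,\bk,\bl)$. Let $\u_t=\u+t\X$. Let $\psi_t$ be the phase $\bk\cdot x$ transported by $\u_t$, and let $\ba_t$ solve \eqref{amp} with $\ba_0=\rho\e$. We call $(\u_t,\ba_t,\psi_t)$ the \emph{evolution of $(\u,\rho,\e)$ with wave vector $\bk$}. From \eqref{amp},
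\begin{equation}\label{at}
\ba_t=(\rho+t\sigma)\e+t\rho\,\q_{\bk}+O(t^2),\qquad
\q_{\bk}=(\bk\cdot\partial_{\e}\u)\bk-(\bl\cdot\partial_{\e}\u)\bl.
\end{equation}
Exchanging the roles of $\bk$ and $\bl$ gives $\q_{\bl}=-\q_{\bk}$.

At $t=0$, the first two terms on the right of \eqref{res} add up to a gradient, by the choice of $\X$. The coefficient of $\cos2\vartheta$ vanishes at $t=0$, because $\e$ is constant. By Proposition \ref{curved}, the value of $\N$ on \eqref{res} is therefore $O(|t|+\lambda^{-1})$. Lemma \ref{forced} gives, for small $t$ of either sign,
\begin{equation}\label{short}
\cN_{\psi_t}(\u_t,\ba_t)=\cN^{\e}(\u,\rho)+O(t^2).
\end{equation}
The errors in \eqref{at} and \eqref{short} are locally uniform when the data depend smoothly on a parameter.

\vskip 2mm\noindent
\textbf{Step II:} \textsl{Matching two evolutions.}
Consider two triples $(\u^j,\ba^j,\psi^j)$, $j=1,2$, depending on $t$, with $\ba^j\cdot\nabla\psi^j=0$ and supports in a fixed compact set. Suppose that, in $\C^\infty$ as $t\to0$, the $\ba^j$ are bounded and
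$$\u^1-\u^2=O(t^2),\qquad\ba^1-\ba^2=O(t^2),\qquad(\psi^1,\psi^2)\to(\bk\cdot x,\bl\cdot x).$$
Let $\widetilde{\ba}$ be the orthogonal projection of $\ba^1$ onto the line spanned by $\nabla\psi^1\times\nabla\psi^2$. Since $\ba^1\cdot\nabla\psi^2=O(t^2)$, we have $\widetilde{\ba}-\ba^j=O(t^2)$. Proposition \ref{exchange} (i) applies to $\widetilde{\ba}$. Together with \eqref{cb}, it gives
\begin{equation}\label{match}
\cN_{\psi^1}(\u^1,\ba^1)=\cN_{\psi^2}(\u^2,\ba^2)+O(t^2).
\end{equation}
In both applications below, the first triple is the one from Step I.

\vskip 2mm\noindent
\textbf{Step III:} \textsl{Proof of (i).}
For the second triple, evolve $(\u+2t\X,\rho+2t\sigma,\e)$ with wave vector $\bl$ for the time $-t$. Up to $O(t^2)$, its velocity is $\u+t\X$ and its amplitude is $(\rho+t\sigma)\e-t\rho\,\q_{\bl}$. This agrees with \eqref{at}. By \eqref{short} and \eqref{match},
$$\cN^{\e}(\u+2t\X,\rho+2t\sigma)=\cN^{\e}(\u,\rho)+O(t^2).$$

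\vskip 2mm\noindent
\textbf{Step IV:} \textsl{Proof of (ii).}
Let $\e\perp\bl$ and $\bk=\bl\times\e$, so that $\q_{\bk}=\bk$ on $\supp\rho$. Put $\e(s)=\e\cos s+\bk\sin s$. For the second triple, evolve $(\u,\rho,\e(2t))$ with wave vector $\bl$ for the time $t$. Up to $O(t^2)$, its velocity is $\u+t\X$ and its amplitude is $(\rho+t\sigma)\e+2t\rho\bk-t\rho\bk$. This again agrees with \eqref{at}. Hence
$$\cN^{\e(2t)}(\u,\rho)=\cN^{\e}(\u,\rho)+O(t^2).$$
So $\e\mapsto\cN^{\e}(\u,\rho)$ has zero derivative at every point of the unit circle in $\bl^\perp$.
\end{proof}

\subsection{Independence of the polarization}

\begin{proposition}\label{rot}
The seminorm $\cN^{\e}$ does not depend on $\e$.
\end{proposition}

\begin{proof}
Let $\e,\e'$ be unit vectors, and let $\bl$ be a unit vector orthogonal to both. Fix $\u$ and $\rho$. We shall modify $\u$, by a field which is small in $\W$, so that Proposition \ref{inter} (ii) applies on most of the torus.

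Choose $\chi,\widetilde\chi\in\C_c^\infty((0,1)^3)$ with $0\leq\chi\leq1$, $\int\chi=1-\varepsilon$, and $\widetilde\chi=1$ near $\supp\chi$. For $z\in(0,1)^3$, define
$$\G_n(x,z)=\widetilde\chi(z)\int_0^1s\Big[n\u\Big(x-\frac zn\Big)-n\u\Big(x-\frac{(1-s)z}{n}\Big)+s\,\bl\times z\Big]\times z\d s.$$
Extend $\chi$ and $\G_n$ periodically in $z$, and set
$$\u_n=\u+n^{-2}\curl[\G_n(x,nx)],\qquad\rho_n=\chi(nx)\rho.$$
The sequence $\G_n$ is bounded in $\C^\infty(\T^3\times\T^3)$. Hence $\|\u_n-\u\|_{\W}\leq C/n$ by \eqref{wiener}.

Recall that a divergence-free field $\boldsymbol{d}$ on a convex set containing $x_*$ is the curl of
$$\int_0^1s\,\boldsymbol{d}(x_*+s(x-x_*))\times(x-x_*)\d s.$$
Apply this on a grid cube $x_*+[0,1/n]^3$, with $\boldsymbol{d}=\u(x_*)+\bl\times(x-x_*)-\u$. It shows that $\u_n=\u(x_*)+\bl\times(x-x_*)$ near the part of $\supp\rho_n$ in that cube. By Propositions \ref{inter} (ii), \ref{exchange} (ii) and \ref{plane},
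\begin{equation}\label{chain}
\cN^{\e'}(\u_n,\rho_n)=\cN^{\e}(\u_n,\rho_n)\leq\cN^{\e}(\u_n,\rho)\leq\cN^{\e}(\u,\rho)+C/n.
\end{equation}

A translation changes a linear phase only by a constant. Therefore $\cN^{\e'}$ is invariant under small simultaneous translations of its two arguments. It follows that convolving both with a nonnegative mollifier $\kappa$ of small support does not increase it. As $n\to\infty$,
$$(\kappa*\u_n,\kappa*\rho_n)\to(\kappa*\u,(1-\varepsilon)\kappa*\rho)\quad\text{in }\C^\infty.$$
Thus \eqref{chain} gives $\cN^{\e'}(\kappa*\u,(1-\varepsilon)\kappa*\rho)\leq\cN^{\e}(\u,\rho)$. Remove the mollifier, let $\varepsilon\to0$, and exchange $\e$ and $\e'$.
\end{proof}

We write $\cN$ for this common seminorm. The next statement involves $\N$ alone.

\begin{proposition}\label{stress}
Let $\u\in\cV_0$ and $\rho\in\C_c^\infty(\Omega)$. Let $Q$ be a constant symmetric trace-free matrix with $Q:\S(\u)>0$ on $\supp\rho$, and put $\Y=\cP\dv(\rho^2Q)$. Then $\N(\u+s\Y)\leq\N(\u)$ for all small $s>0$.
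\end{proposition}

\begin{proof}
Write $Q=\sum_jq_j\e_j\otimes\e_j$, where $(\e_j)$ is an orthonormal basis and $\sum_jq_j=0$. By Proposition \ref{rot}, the three directions \eqref{neutral} with $\e=\e_j$ are neutral for the \emph{same} seminorm $\cN$. Their combination with coefficients $-q_j$ is
$$\big(\tfrac12\Y,\ \rho\,Q:\S(\u)\big),$$
so this direction is neutral too. By Proposition \ref{exchange} (ii), the derivative of $\cN$ in the direction $(\mathbf{0},-\rho\,Q:\S(\u))$ is nonpositive. Sublinearity now gives
$$\cN'\big((\u,\rho);(\Y,0)\big)\leq0.$$

Choose $s_0>0$ such that $Q:\S(\u+s\Y)>0$ on $\supp\rho$ for $0\leq s\leq s_0$. Apply the last inequality at $(\u+s\Y,\delta\rho)$, with $\delta>0$. Replacing $\rho$ by $\delta\rho$ only multiplies the direction by $\delta^2$. Hence $s\mapsto\cN(\u+s\Y,\delta\rho)$ is nonincreasing on $[0,s_0]$. Since $s_0$ is independent of $\delta$, we may let $\delta\to0$.
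\end{proof}

\subsection{Identification of the subgradients}\label{subgr}
We regard a subgradient $\v$ of $\N$ as a divergence-free, mean-zero distribution. By Proposition \ref{plane}, its Fourier coefficients are bounded by a fixed constant.

\begin{proposition}\label{rigid}
Under assumption \eqref{standing}, $\N$ is a constant multiple of $\|\cdot\|_{\H}$ on $\cV_0$.
\end{proposition}

\begin{proof}
\textbf{Step I:} \textsl{Alignment of the strains.}
Let $\v$ be any subgradient at any $\u\in\cV_0$. In the situation of Proposition \ref{stress}, we have $\langle\v,\Y\rangle\leq0$, that is, $\langle Q:\S(\v),\rho^2\rangle\geq0$. A nonnegative test function $\zeta$ is a limit of smooth squares $\chi^2(\zeta+\varepsilon)$, where $\chi$ is a cutoff, and the ball $\Omega$ is arbitrary. Hence $Q:\S(\v)$ is a nonnegative measure on the open set $\{Q:\S(\u)>0\}$.

If $\S(\u)(x_0)\neq0$, the matrices $Q$ with $Q:\S(\u)(x_0)>0$ span the trace-free symmetric matrices. So $\S(\v)$ is a matrix-valued Radon measure on $\{\S(\u)\neq0\}$. Let $\Sigma$ be its density with respect to its total variation. Using a countable dense set of matrices $Q$, we see that at almost every point $Q:\S(\u)>0$ implies $Q:\Sigma\geq0$. Thus $\Sigma$ is a positive multiple of $\S(\u)$. In other words,
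\begin{equation}\label{align}
\S(\v)=\gamma\,\S(\u)\quad\text{on }\{\S(\u)\neq0\},
\end{equation}
for a nonnegative measure $\gamma$.

\vskip 2mm\noindent
\textbf{Step II:} \textsl{Generic fields.}
The fields $\u$ whose strain vanishes nowhere form an open set in $\cV_0$. To see that it is dense, choose $\z_1,\dots,\z_L\in\cV_0$ whose strains span the five-dimensional space of trace-free symmetric matrices at each point. The pairs $(x,c)$ with $\S(\u+\sum c_j\z_j)(x)=0$ form a manifold of dimension $L-2$. Its projection to $\R^L$ is a null set.

For fixed $\z$ and $m$, the set $\{\u:\N'(\u;\z)+\N'(\u;-\z)<1/m\}$ is open. It is dense because a convex function on a line is differentiable outside a countable set. Let $\z$ range over a countable dense subset of $\cV_0$, and apply Baire's theorem. We obtain a dense set of fields $\u$ such that $\S(\u)$ vanishes nowhere and $\N$ has a unique subgradient $\v$ at $\u$. Fix such a $\u$, and write $S=\S(\u)$.

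\vskip 2mm\noindent
\textbf{Step III:} \textsl{The measure $\gamma$ is constant.}
Near a given point, choose positively oriented orthonormal coordinates and a small ball $B$ on which $S_{33}\neq0$. With a cutoff $\chi$ equal to $1$ on $B$, put
$$\u_n=\u+n^{-2}\curl\big(\chi\cos(nx_1)\,\e_3\big).$$
On $B$, we have $\u_n=\u+n^{-1}\sin(nx_1)\e_2$. Also $\N(\u_n-\u)\to0$, by \eqref{wiener} and Proposition \ref{plane}. Let $\v_n$ be a subgradient at $\u_n$. The sequence $\v_n$ is relatively compact in distributions, and every limit point is a subgradient at $\u$. Hence $\v_n\to\v$.

On $B$, identity \eqref{align} reads
$$\S(\v_n)=\gamma_n\Big[S+\tfrac12\cos(nx_1)(\e_1\otimes\e_2+\e_2\otimes\e_1)\Big].$$
The $(3,3)$ entry shows that $\gamma_n\to\gamma$ in distributions. Since $\gamma_n\geq0$, the masses of $\gamma_n$ are locally bounded. Every strain $E$ satisfies $\partial_1^2E_{jj}+\partial_j^2E_{11}=2\partial_1\partial_jE_{1j}$. Taking $j=3$ and $j=2$, we get
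\begin{align}
\partial_1^2(\gamma_nS_{33})+\partial_3^2(\gamma_nS_{11})-2\partial_1\partial_3(\gamma_nS_{13})&=0,\label{sv3}\\
\partial_1^2(\gamma_nS_{22})+\partial_2^2(\gamma_nS_{11})-2\partial_1\partial_2(\gamma_nS_{12})&=\partial_1\partial_2(\gamma_n\cos nx_1).\label{sv2}
\end{align}

Let $\zeta\in\C_c^\infty(B)$ and $m\in\{\pm1,\pm2\}$. Testing \eqref{sv3} with $\zeta e^{imnx_1}/S_{33}$ gives
$$\langle\gamma_n,\zeta e^{imnx_1}\rangle=n^{-1}\langle\gamma_n,\zeta_1e^{imnx_1}\rangle+n^{-2}\langle\gamma_n,\zeta_2e^{imnx_1}\rangle,$$
with test functions $\zeta_1,\zeta_2$ independent of $n$. By iteration, $\langle\gamma_n,\zeta e^{imnx_1}\rangle=O(n^{-3})$ for every $\zeta$.

Now test \eqref{sv2} with $\zeta\sin nx_1$. The left side is $O(n^{-1})$. The right side is
$$n\langle\gamma_n,\partial_2\zeta\cos^2nx_1\rangle+\tfrac12\langle\gamma_n,\partial_1\partial_2\zeta\sin2nx_1\rangle=\frac n2\langle\gamma_n,\partial_2\zeta\rangle+O(n^{-2}).$$
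Hence $\partial_2\gamma=0$ on $B$. Here $\e_3$ may range over a nonempty open subset of the sphere, and $\e_2$ may be any unit vector orthogonal to it. These vectors $\e_2$ span $\R^3$. So $\nabla\gamma=0$ near every point, and $\gamma$ is constant on $\T^3$.

\vskip 2mm\noindent
\textbf{Step IV:} \textsl{Conclusion.}
The periodic field $\v-\gamma\u$ has zero strain and zero mean, so $\v=\gamma\u$. Then $\N(\u)=\gamma\|\u\|_{\H}^2$, and
$$\N(\z)\geq\N(\u)\,\frac{(\u,\z)}{\|\u\|_{\H}^2}\qquad\text{for all }\z\in\cV_0.$$
By density, this holds for every $\u\neq\mathbf{0}$ in $\cV_0$. Let $\u,\z$ have unit norm in $\H$ and form an angle $\omega$. Dividing the great circle arc between them into $n$ equal parts gives $\N(\z)\geq\cos^n(\omega/n)\N(\u)$ for large $n$. Letting $n\to\infty$ and exchanging $\u$ and $\z$, we get $\N(\z)=\N(\u)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
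\textbf{Step I:} \textsl{Translation invariant functionals on $\cV_0$.}
Averaging over translations gives $\varphi\geq\varphi(\mathbf{0})$. For $c>\varphi(\mathbf{0})$, the set $\{\varphi\leq c\}$ is a closed convex neighborhood of $\mathbf{0}$. Its gauge $G$ is sublinear, continuous and translation invariant. By the symmetry $\y\mapsto a\y(at)$, both $G(\u)$ and $G(-\u)$ are first integrals.

Their average and their maximum satisfy \eqref{standing}. By Proposition \ref{rigid}, both are multiples of $\|\u\|_{\H}$. They agree at $\u=\e_3\sin2\pi x_1$, because $-\u$ is a translate of $\u$. Hence they agree everywhere, and $G$ is itself a multiple of $\|\cdot\|_{\H}$. Thus all these sublevel sets are of energy type, and so is $\varphi$.

\vskip 2mm\noindent
\textbf{Step II:} \textsl{Translation invariant functionals on $\cV$.}
If $\u(t,x)$ solves \eqref{euler}, so does $\bb+\u(t,x-t\bb)$ for every $\bb\in\R^3$. Hence $\u\mapsto\varphi(\bb+\u)$ is a first integral on $\cV_0$, and Step I applies to it.

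\vskip 2mm\noindent
\textbf{Step III:} \textsl{The general case.}
The functionals
$$\varphi_1(\y)=\int_{\T^3}\varphi(\tau_h\y)\d h,\qquad\varphi_\infty(\y)=\max_{h\in\T^3}\varphi(\tau_h\y)$$
are continuous, convex, translation invariant first integrals. They are therefore of energy type. It suffices to show that they are equal, since then $\varphi=\varphi_1$. For this, we need only find, for a dense set of values of momentum and energy, one field $\y$ such that $\varphi(\tau_h\y)$ is independent of $h$.

On $\cV$, take $\y=\bb+a\e_3\sin2\pi x_1$ with $b_1\neq0$. Its Euler trajectory runs through all of its translates.

On $\cV_0$, take $\y=a(\zeta-\overline{\zeta})\e_3$, where $\zeta(x_1,x_2)$ is a nonzero bump supported in a small disc. Choose a smooth mean-zero function $b(x_2)$ equal to $1$ on $\supp\zeta$. Then
$$\varepsilon b(x_2)\e_1+\y(x-\varepsilon t\e_1)$$
solves \eqref{euler}. Taking $t=h_1/\varepsilon$ and letting $\varepsilon\to0$, we see that translations in $x_1$ do not change $\varphi(\y)$. The same argument applies to $x_2$, wherever the disc lies, and $\y$ does not depend on $x_3$. This completes the proof.\qed

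\section{Applications}\label{sec5}

\subsection{Flow invariance preserving controllers}

\begin{proof}[Proof of Theorem \ref{inv}]
\textbf{Step I:} \textsl{Some smooth Euler solution leaves $\cK$.}
By Hypothesis \ref{hyp} and Baire's theorem, $\cK\cap\cV$ is a neighborhood of $\mathbf{0}$ in $\cV$. Hence the gauge $G$ of $\cK$ is a continuous seminorm on $\cV$.

Suppose that no smooth solution of \eqref{euler} leaves $\cK$ in forward time. The symmetry $\y\mapsto a\y(at)$ with $a>0$ shows that $G$ is nonincreasing along all smooth solutions. Taking $a=-1$ and using (H.2), we see that it is conserved. By Theorem \ref{main}, for a fixed $\z\in\cV_0$ with $\|\z\|_{\H}=1$,
\begin{equation}\label{gauge}
G(\y)=G\big(\overline{\y}+\|\y-\overline{\y}\|_{\H}\,\z\big),\qquad\y\in\cV.
\end{equation}
In particular, $G\leq C\|\cdot\|_{\H}$ on $\cV$. Since $\cK$ is closed, it contains a ball of $\H$ around the origin. Then $G$ is continuous on $\H$, and \eqref{gauge} extends to $\H$. So $\cK=\{G\leq1\}$ is of energy type, contrary to the assumption.

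\vskip 2mm\noindent
\textbf{Step II:} \textsl{Comparison with the controlled flow.}
By Step I, there is a smooth Euler solution $\z$ on some interval $[0,T]$ with $\y_0:=\z(0)\in\cK$ and $d:=\dist_{\H}(\z(T),\cK)>0$. Let $\y$ be a Leray-Hopf solution of \eqref{cbf}, and put $\w=\y-\z$ and $L=\|\nabla\z\|_{\mathrm{L}^\infty}$.

We use the classical relative energy argument. Test \eqref{cbf} with $\z$, and combine the result with \eqref{energy} and the conservation of $\|\z\|_{\H}$. By the monotonicity of $\A$ and $\mathcal{C}$,
$$\frac12\|\w(t)\|_{\H}^2\leq\int_0^t\Big(L\|\w\|_{\H}^2+\|\U-\mu\A\z-\alpha\z-\beta\mathcal{C}(\z)\|_{\H}\|\w\|_{\H}\Big)\d s.$$
Gronwall's inequality gives
$$\|\w(T)\|_{\H}\leq C_1\big(\mu+\alpha+\beta+\|\U\|_{\mathrm{L}^1(0,T;\H)}\big),$$
where $C_1$ depends only on $\z$, $T$ and $r$. Take $\delta=d/(1+C_1)$.
\end{proof}

\subsection{Monotone norms for the CBF equations}

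\begin{proof}[Proof of Theorem \ref{mon}]
The set $\cK=\{\N\leq1\}$ satisfies Hypothesis \ref{hyp} and is not of energy type. Take $\y_0$, $T$ and $\delta$ from Theorem \ref{inv}. For $a>0$ and $n\in\mathbb{N}$, let $\z$ be an uncontrolled Leray-Hopf solution with datum $\y_0$ and coefficients
\begin{equation}\label{scale}
\mu'=\frac{\mu n}{a},\qquad\alpha'=\frac{\alpha}{an},\qquad\beta'=\frac{\beta a^{r-2}}{n}.
\end{equation}
Then $\y(t,x)=a\z(ant,nx)$ is a Leray-Hopf solution with coefficients $\mu,\alpha,\beta$. If $\mu'+\alpha'+\beta'\leq\delta$, we have $\N(\z(T))>1\geq\N(\y_0)$. In that case $\N$ also increases along $\y$, provided that $n=1$ or that $\N$ is dilation homogeneous. It remains to make the coefficients \eqref{scale} small.

\vskip 2mm\noindent
\textbf{Case I:} \textsl{$\beta=0$ or $r<2$.} Take $n=1$ and $a$ large. This proves (i).

\vskip 2mm\noindent
\textbf{Case II:} \textsl{$2\leq r<3$.} Choose $\sigma>1$ with $\sigma(r-2)<1$. Take $a=n^\sigma$ and $n$ large.

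\vskip 2mm\noindent
\textbf{Case III:} \textsl{$r=3$ and $\beta>0$.} Take $a=n\sqrt{\mu/\beta}$. Then $\mu'=\beta'=\sqrt{\beta\mu}$, and $\alpha'\to0$ as $n\to\infty$. This completes the proof of (ii), with $c_{\N}=\delta^2/4$.

\vskip 2mm
For the last assertion, let $\beta>0$, $r\geq2$ and $\z=\e_3\sin2\pi x_1$. Since $\z$ has zero mean, $|(\y,\z)|\leq C\|\nabla\y\|_{\mathrm{L}^2}$. Estimating $(\cB(\y),\z)$ before and after an integration by parts, we find
$$|(\y,\z)(\cB(\y),\z)|\leq C\min\big\{\|\y\|_{\H}\|\nabla\y\|_{\mathrm{L}^2}^2,\ \|\y\|_{\H}^3\big\}\leq C\big(\|\nabla\y\|_{\mathrm{L}^2}^2+\|\y\|_{\mathrm{L}^{r+1}}^{r+1}\big).$$
For the second inequality, distinguish the cases $\|\y\|_{\H}\leq1$ and $\|\y\|_{\H}>1$. Also $|(\y,\z)\langle\mathcal{C}(\y),\z\rangle|\leq C\|\y\|_{\mathrm{L}^{r+1}}^{r+1}$, and $\z$ is an eigenfunction of $\A$. Thus every uncontrolled Leray-Hopf solution satisfies
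$$\frac12\frac{\mathrm{d}}{\mathrm{d}t}(\y,\z)^2\leq C_2\big(\mu\|\nabla\y\|_{\mathrm{L}^2}^2+\beta\|\y\|_{\mathrm{L}^{r+1}}^{r+1}\big),$$
with $C_2=C_2(\mu,\beta)$. By \eqref{energy}, the norm $\big(\|\y\|_{\H}^2+C_2^{-1}(\y,\z)^2\big)^{1/2}$ is monotone. It is not of energy type.
\end{proof}

\subsection{Monotone norms for the Navier-Stokes equations}

\begin{proof}[Proof of Corollary \ref{nse}]
Differentiate $\N$ at $t=0$ along the local smooth solution with datum $a\y$, where $a>0$ and $\y\in\cV_0$. By homogeneity,
$$\N'\big(\y;-\cB(\y)-a^{-1}\mu\A\y\big)\leq0.$$
Letting $a\to\infty$ gives $\N'(\y;-\cB(\y))\leq0$. Replacing $\y$ by $-\y$ gives $\N'(\y;\cB(\y))\leq0$. The sum of these two derivatives is nonnegative, so both vanish. Therefore $\N$ is a first integral of \eqref{euler}. By Theorem \ref{main}, it is a function of $\|\y\|_{\H}$, and by homogeneity it is a multiple of this norm.
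\end{proof}

\end{document}
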